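\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\def\O{\mathcal{O}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\bh{\mathbf{h}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Stackelberg null controllability of a degenerate parabolic equation
when only the follower knows the initial datum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the hierarchic control of a one-dimensional weakly degenerate parabolic equation whose initial datum is missing for the leader but known to the follower. The leader announces which control she will apply for each reported datum. The follower, who may lie, chooses the report and his own control so as to minimize a tracking cost. Can the leader bring the true state to rest at time $T$ for every datum in $L^2$? We assume that the potential is nonnegative and independent of time, that the leader's region meets the follower's observation region, and that the target is admissible (for instance, zero near $T$). We find a finite time $T^*$, characterized by a frequency-type inequality, such that the answer is yes for $T>T^*$ and no for $T<T^*$. If the leader's region is a finite union of intervals, then $T^*>0$ exactly when its closure does not contain the observation region, although an informed leader succeeds in any time. Below $T^*$, the data in a ball of radius $R$ can still be controlled, but the follower's worst regret must grow like $R^2$. The proofs combine Carleman inequalities with the operator Fej\'er--Riesz theorem.
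\end{abstract}

\section{Introduction}
Set $\Omega=(0,1)$ and let $\omega$, $\O$, $\O_d$ be nonempty open subsets of $\Omega$. Given $T>0$, write $Q$, $\omega_T$, $\O_T$, $\O_d^T$ for the products of $(0,T)$ with $\Omega$, $\omega$, $\O$, $\O_d$. We consider
\begin{equation}\label{eq}
\left\{\begin{array}{rcll}
y_t-(k(x)y_x)_x+a_0y&=&v\chi_{\O}+h\chi_\omega&\text{in }Q,\\
y(t,0)=y(t,1)&=&0&\text{on }(0,T),\\
y(0,\cdot)&=&g&\text{in }\Omega,
\end{array}\right.
\end{equation}
where $k(0)=0$ and $g\in L^2(\Omega)$. The solution is denoted by $y(h;v,g)$. The leader chooses $h$ and wants
\begin{equation}\label{null}
y(T,\cdot\,;h;v,g)=0\quad\text{in }\Omega .
\end{equation}
The follower chooses $v$. Given $\mu>0$ and a target $z_d\in L^2(\O_d^T)$, he minimizes
\begin{equation}\label{J}
J(h;v,g)=\int_{\O_d^T}|y(h;v,g)-z_d|^2\,dx\,dt+\mu\int_{\O_T}|v|^2\,dx\,dt .
\end{equation}
One may think of $y$ as the density of an invasive population, of the leader as an agency in charge of its eradication, and of the follower as a local manager who cares only about $\O_d$.

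Hierarchic control of PDEs goes back to Lions \cite{Li94}. Null controllability by the leader was obtained in \cite{AFS} for the heat equation and in \cite{AAF,DKDZ,GLY} for degenerate equations. In these works the leader computes her control from $g$. Missing data were considered in \cite{FMN,MKD} and, for \eqref{eq}, by Djomegne, Kenne and Foko Tiomela \cite{DKF}. In \cite{DKF} the follower uses the low-regret control of \cite{Li92}, which is built on the \emph{regret} $J(h;v,g)-J(0;0,g)$. The objective \eqref{null} is announced for the unknown $g$, and then imposed only for $g=0$. This cannot be avoided when neither control depends on $g$: by backward uniqueness, one pair $(h,v)$ brings at most one datum to rest.

However, the observation domain belongs to the follower, and the state on $\O_d$ during an arbitrarily short time determines $g$. It is therefore natural to suppose that $g$ is missing only for the leader. \emph{Can she achieve \eqref{null} for the true datum by asking the follower for it?} The difficulty is that the follower has no interest in \eqref{null}, and will lie if a lie lowers $J$.

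Let $G\subset L^2(\Omega)$ be the set of possible data. A \emph{rule} on $G$ is any map $\bh:G\to L^2(\omega_T)$. The leader commits to applying $\bh(\hat g)$ if the follower reports $\hat g$. She measures nothing and makes no payment. This leads to two problems.

\begin{problem}\label{pb1}
Given a rule $\bh$ and $g\in G$, minimize $J(\bh(\hat g);v,g)$ over $(\hat g,v)\in G\times L^2(\O_T)$.
\end{problem}

\begin{problem}\label{pb2}
Find a rule such that, for every $g\in G$, Problem \ref{pb1} has a solution $(\hat g,v)$ with $y(T,\cdot\,;\bh(\hat g);v,g)=0$.
\end{problem}

A solution of Problem \ref{pb2} is called \emph{successful}. It is \emph{strictly truthful} if, for each $g\in G$, the solution of Problem \ref{pb1} is unique and has $\hat g=g$. Its regret is
\[
\mathcal R(\bh)=\sup_{g\in G}\Big[\min_{\hat g,v}J(\bh(\hat g);v,g)-J(0;0,g)\Big].
\]

A leader who announces a function, rather than an action, is familiar from reverse Stackelberg games \cite{HLO,MBD}. Without payments, this is the delegation problem of economics \cite{Ho}. We borrow two ideas from that theory. One is to study the follower's optimal value as a function of his private information \cite{Ro}; Kleiner \cite{Kl} characterizes multidimensional delegation mechanisms in this way. The other is to replace a fine by a wasteful action \cite{AB,KM,Kl}. These delegation models are finite-dimensional and optimize an expected payoff, whereas \eqref{null} is an exact constraint for every datum in a Hilbert space. As far as we know, Problem \ref{pb2} has not been studied.

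We show that it has a minimal time. For parabolic equations, minimal times are known to be caused by spectral effects \cite{Do,ABGT} or by sign constraints \cite{LTZ}. Here the cause is the distribution of information.

\subsection{Main results}
The following hypotheses are in force throughout.

\begin{assumption}\label{as}
The coefficient $k\in C([0,1])\cap C^1((0,1])$ is positive on $(0,1]$, vanishes at $0$, and satisfies $xk'\le\kappa k$ for some $\kappa\in[0,1)$. The potential $a_0\in L^\infty(\Omega)$ is nonnegative and independent of time. Moreover $\omega\cap\O_d\neq\emptyset$.
\end{assumption}

The weight $\mu>0$ and the position of $\O$ are arbitrary. We write $Ay=-(ky_x)_x+a_0y$. Let $v(h,g)$ be the minimizer of $J(h;\cdot,g)$ and $V(h,g)$ the minimum. We call $z_d$ \emph{admissible} if $y(T,\cdot\,;h;v(h,0),0)=0$ for some $h$. This is clearly necessary for Problem \ref{pb2} when $0\in G$. It holds if $z_d$ vanishes for $t$ near $T$ (Lemma \ref{tools}).

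When $z_d=0$ we write $V_0$ for $V$, and $\cN(g)$ for the set of $h$ such that $y(T,\cdot\,;h;v(h,g),g)=0$. These objects make sense for complex-valued $g$ and $h$. Consider the condition
\begin{equation}\tag{$C_T$}
\inf_{h\in\cN(g)}V_0(\lambda h,g)\le V_0(0,g)\qquad
\text{for all }g\in L^2(\Omega;\mathbb C)\text{ and }\lambda\in\mathbb C,\ |\lambda-1|=1 .
\end{equation}
For $\lambda=2$ it says, up to an arbitrarily small error, that the follower likes \emph{twice} some null control at least as much as no control at all. Define
\[
T^*=\inf\{T>0:\ (C_T)\text{ holds}\}.
\]

\begin{theorem}\label{th1}
Let Assumption \ref{as} hold and $G=L^2(\Omega)$.
\begin{enumerate}[(i)]
\item If $T>T^*$ and $z_d$ is admissible, there is a successful, strictly truthful, Lipschitz continuous rule with finite regret. If $z_d=0$, one can have $\mathcal R(\bh)\le0$.
\item If $T<T^*$, no rule is successful, whatever $z_d$ is.
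\end{enumerate}
\end{theorem}

The second result locates $T^*$.

\begin{theorem}\label{th2}
Let Assumption \ref{as} hold.
\begin{enumerate}[(i)]
\item $T^*<\infty$.
\item If $\O_d\setminus\omega$ has measure zero, then $T^*=0$.
\item For every $\phi\in C_c^\infty(\O_d\setminus\overline\omega)$ with $\|\phi\|_{L^2(\Omega)}=1$,
\[
T^*\ge\big(\|A\phi\|_{L^2(\Omega)}^2+\mu^{-1}\|\phi\|^2_{L^2(\O)}\big)^{-1/2}.
\]
\item Let $0<b_1<b_2<1$. There are $c,d_0>0$, depending only on $k,a_0,\mu,b_1,b_2$, such that $T^*\ge c/|\log d|$ whenever $\omega\subset(0,b_1)$, $\O\subset(0,b_2)$ and $(b_1,b_1+d)\subset\O_d$ with $0<d\le d_0$.
\end{enumerate}
In particular, if $\omega$ is a finite union of intervals, then $T^*>0$ if and only if $\O_d\not\subset\overline\omega$.
\end{theorem}

The third result describes what remains possible below $T^*$.

\begin{theorem}\label{th3}
Let Assumption \ref{as} hold, let $0<T<T^*$ and let $z_d$ be admissible. There are $c,C>0$ such that, for every $R>0$, the following holds on $G_R=\{g:\|g\|_{L^2(\Omega)}\le R\}$. There is a successful, strictly truthful rule with $\mathcal R(\bh)\le C(1+R^2)$, and every successful rule satisfies $\mathcal R(\bh)\ge cR^2-\|z_d\|^2_{L^2(\O_d^T)}$.
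\end{theorem}

\begin{remark}
(a) A leader who knows $g$ succeeds for every $T>0$ and every admissible target (Lemma \ref{tools}).

(b) The negative statements require no linearity, continuity or measurability of the rule. Their proof applies to any set of controls from which the follower is allowed to choose.

(c) The follower need not know $g$ at time $0$. By the observability inequality of \cite{ACF}, what he sees on $(0,\tau)\times\O_d$ determines $y(\tau)$. If $T-\tau>T^*$ and $z_d$ vanishes near $T$, the leader can wait until time $\tau$ and then apply Theorem \ref{th1} on $(\tau,T)$.
\end{remark}

Section \ref{well} sets up the optimality system, and Section \ref{fol} treats Problem \ref{pb1}. Section \ref{carl} contains the Carleman inequality and its consequences. The three theorems are proved in Section \ref{lead}, and Section \ref{conc} lists open questions.

\section{Well-posedness result}\label{well}
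Put $X=L^2(\Omega)$. Norms and scalar products without a subscript are those of $L^2$, and functions are real unless stated otherwise. Let $H^1_k$ be the space of absolutely continuous $y$ on $[0,1]$ with $\sqrt k\,y_x\in X$ and $y(0)=y(1)=0$. Since $k(x)\ge k(1)x^\kappa$, we have $1/k\in L^1(\Omega)$. Hence $H^1_k$ embeds compactly in $X$, and
\begin{equation}\label{poin}
\|y\|\le C\|\sqrt k\,y_x\|\qquad(y\in H^1_k).
\end{equation}
Thus $A$, with form domain $H^1_k$, is self-adjoint and coercive. For a bounded interval $I$, the space $W(I)=L^2(I;H^1_k)\cap H^1(I;(H^1_k)')$ embeds continuously in $C(\overline I;X)$ and compactly in $L^2(I\times\Omega)$.

Write $L=\partial_t+A$, $L^*=-\partial_t+A$ and, for $u=(y,q)$,
\[
\cL u=\big(Ly+\mu^{-1}q\chi_{\O},\ L^*q-y\chi_{\O_d}\big).
\]

\begin{theorem}\label{wp}
Let $I=(a,b)$ and let $\Pi\ge0$ be bounded and self-adjoint on $X$. For $g,q_b\in X$ and $F\in L^2(I\times\Omega)^2$, there is a unique $u\in W(I)^2$ with
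\[
\cL u=F,\qquad y(a)=g,\qquad q(b)=\Pi y(b)+q_b .
\]
Moreover $\|u\|_{W(I)^2}+\sup_{t\in I}\|u(t)\|\le C(\|g\|+\|q_b\|+\|F\|)$, where $C$ depends on $\|\Pi\|$ but not on $I$.
\end{theorem}

The proof is standard and is recalled in the Appendix. We call $u\in W(I)^2$ a \emph{trajectory} with control $h\in L^2(I\times\omega)$ if $\cL u=(h\chi_\omega,0)$. It is \emph{free} if $h=0$. Set
\[
B_I(u,u')=\int_{I\times\O_d}yy'+\frac1\mu\int_{I\times\O}qq' .
\]
If $u,u'$ are trajectories on $(a,b)$ and $h$ is the control of $u$, differentiating $\langle y,q'\rangle$ in time gives
\begin{equation}\label{green}
B_{(a,b)}(u,u')=\langle y(a),q'(a)\rangle-\langle y(b),q'(b)\rangle+\int_{(a,b)\times\omega}hq' .
\end{equation}

\section{Study of Problem \ref{pb1}: the follower's problem}\label{fol}
\subsection{Reformulation of the optimization problem}
By the Appendix, $v(h,g)=-\mu^{-1}q|_{\O_T}$, where
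\begin{equation}\label{os}
\cL(y,q)=(h\chi_\omega,-z_d\chi_{\O_d}),\qquad y(0)=g,\quad q(T)=0 .
\end{equation}
Let $Z=L^2(\O_d^T)\times L^2(\O_T)$. By linearity,
\begin{equation}\label{V}
\big(y|_{\O_d^T}-z_d,\ \mu^{-1/2}q|_{\O_T}\big)=\Lambda h+\Gamma g+z,
\qquad V(h,g)=\|\Lambda h+\Gamma g+z\|^2 .
\end{equation}
Here $\Lambda:L^2(\omega_T)\to Z$ and $\Gamma:X\to Z$ are compact and independent of $z_d$, while $z\in Z$ is linear in $z_d$. The norm of $\Lambda$ is bounded independently of $T$.

When $z_d=0$, the solution of \eqref{os} is a trajectory, which we denote by $u_{h,g}$. Formula \eqref{green}, with $u=u_{0,g'}$ for arbitrary $g'$ and $u'=u_{h,g}$, shows that $u_{h,g}=(y,q)$ satisfies
\begin{equation}\label{q0}
q(0)=\Gamma^*(\Lambda h+\Gamma g).
\end{equation}
Let $Eh$ be the final state $y(T)$ of $u_{h,0}$, and let $N=\ker E=\cN(0)$.

\subsection{Truthful rules}
A control with $\Gamma^*\Lambda h=0$ changes the follower's cost by an amount independent of $g$. By \eqref{q0}, this means that $u_{h,0}$ has $q(0)=0$. Conditions of this type define insensitizing controls \cite{dT} and the set containing the no-regret control in \cite{DKF}. We use such a control as a fine.

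\begin{lemma}\label{rule}
Let $h_0,h_*\in L^2(\omega_T)$, a bounded linear map $H:X\to L^2(\omega_T)$ and $c_0\ge0$ satisfy:
\begin{enumerate}[(a)]
\item $y(T,\cdot\,;h_0;v(h_0,0),0)=0$ and $\Gamma^*\Lambda h_0=0$;
\item $h_*\in N$, $\Gamma^*\Lambda h_*=0$ and $\|\Lambda h_*\|=1$;
\item $Hg\in\cN(g)$ for all $g$, and $D=-\Gamma^*\Lambda H$ is self-adjoint with $\langle Dg,g\rangle>0$ for $g\ne0$;
\item $n(g)=z+\Lambda h_0+\Lambda Hg$ satisfies $\|n(g)\|^2\le\langle Dg,g\rangle+c_0$ for $g\in G$.
\end{enumerate}
Then there is a successful, strictly truthful rule on $G$ with regret at most $c_0$. It is Lipschitz continuous if $G=X$.
\end{lemma}

\begin{proof}
Put $\alpha(g)=\langle n(g),\Lambda h_*\rangle$ and
\[
\bh(g)=h_0+Hg+\sigma(g)h_*,\qquad
\sigma(g)=\big(\langle Dg,g\rangle+c_0-\|n(g)\|^2+\alpha(g)^2\big)^{1/2}-\alpha(g).
\]
Then $\|z+\Lambda\bh(g)\|^2=\langle Dg,g\rangle+c_0$ and $\Gamma^*\Lambda\bh(g)=-Dg$. Expanding \eqref{V} yields
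\[
V(\bh(\hat g),g)=V(0,g)+c_0-\|z\|^2-\langle Dg,g\rangle+\langle D(\hat g-g),\hat g-g\rangle .
\]
So $\hat g=g$ is the only optimal report. The rule is successful because $\bh(g)-h_0\in\cN(g)$. Its regret is at most $c_0$ because $V(0,g)\le J(0;0,g)$.

If $G=X$, the radicand in $\sigma$ restricts, on each line parametrized with unit speed, to a nonnegative polynomial of degree at most two. Its quadratic coefficient is at most $\|D\|$, so its square root is $\|D\|^{1/2}$-Lipschitz.
\end{proof}

\section{Carleman inequality}\label{carl}
We recall two known estimates. Let $I=(0,\ell)$ and $\Theta(t)=1/(t(\ell-t))$. Let $w\in W(I)$ be such that $f=w_t\pm(kw_x)_x\in L^2(I\times\Omega)$. The sign is irrelevant, because $\Theta$ is invariant under $t\mapsto\ell-t$.

By \cite{ACF}, there is a negative $\psi_1\in C([0,1])$, with $\psi_1'$ a constant multiple of $x/k$, such that for all large $s$, with $\rho_1=e^{2s\Theta^4\psi_1}$,
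\begin{equation}\label{c1}
\int_{I\times\Omega}\Big(s\Theta^4kw_x^2+s^3\Theta^{12}\frac{x^2}{k}w^2\Big)\rho_1
\le C\int_{I\times\Omega}f^2\rho_1+Cs\int_I\big(\Theta^4w_x^2\rho_1\big)\big|_{x=1}.
\end{equation}
Let $0<x_1<1$ and let $\omega_0\Subset(x_1,1)$ be a nonempty open interval. By \cite{FI}, there is a negative $\psi_2\in C([x_1,1])$ such that, if $w(\cdot,x_1)=0$, then for all large $s$, with $\rho_2=e^{2s\Theta\psi_2}$,
\begin{equation}\label{c2}
\int_{I\times(x_1,1)}s^3\Theta^3w^2\rho_2\le C\int_{I\times(x_1,1)}f^2\rho_2+C\int_{I\times\omega_0}s^3\Theta^3w^2\rho_2 .
\end{equation}
(On $[x_1,1]$, the variable $\int k^{-1/2}dx$ turns the operator into the heat operator with a bounded drift.)

\subsection{An interior estimate for the coupled system}
The next proof follows the usual scheme for coupled equations \cite{dT,DKF}. We need a version with no condition at the ends of $I$ and no restriction on $\mu$.

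\begin{prop}\label{int}
Let $I'\Subset I$ be bounded open intervals. Every $u=(y,q)\in W(I)^2$ with $\cL u\in L^2(I\times\Omega)^2$ satisfies
\[
\|u\|_{L^2(I'\times\Omega)}\le C\big(\|\cL u\|+\|q\|_{L^2(I\times\omega)}\big).
\]
\end{prop}

\begin{proof}
Take $I=(0,\ell)$, and put $(F_1,F_2)=\cL u$ and $m=\|\cL u\|+\|q\|_{L^2(I\times\omega)}$.

\textbf{Step 1.} Fix $\omega_1=(x_1,x_2)\Subset\omega\cap\O_d$ and $0\le\xi\in C_c^\infty(\omega\cap\O_d)$ with $\xi=1$ on $\omega_1$. Let $\beta=t(\ell-t)\xi(x)$. On the support of $\xi$, the coefficient $k$ is positive and $C^1$. Also $\|Ly\|_{L^2(I\times\omega)}\le Cm$. Multiplying the two equations by $\beta^6y$ and $\beta^6q$ gives
\[
\|\beta^3y_x\|+\|\beta^3q_x\|\le C(m+\|\beta^2y\|).
\]
Multiplying the second equation by $\beta^4y$ gives
\[
\|\beta^2y\|^2=\int qL(\beta^4y)-\int F_2\beta^4y\le Cm\big(m+\|\beta^2y\|+\|\beta^3y_x\|\big).
\]
Hence $\|\beta^3u\|+\|\beta^3u_x\|\le Cm$.

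\textbf{Step 2.} Let $\chi(x)$ be smooth, equal to $1$ near $[0,x_1]$ and to $0$ near $[x_2,1]$. Put $u^1=\chi u$ and $u^2=(1-\chi)u$. Apply \eqref{c1} to each component $w$ of $u^1$, and use \eqref{poin} for $\rho_1^{1/2}w$. Apply \eqref{c2} to each component of $u^2$, with $\omega_0\subset\{\chi=1\}$. The last terms in \eqref{c1} and \eqref{c2} vanish. Integrating over $I\times\Omega$ for $j=1$ and over $I\times(x_1,1)$ for $j=2$, we obtain
\[
s\int|u^j|^2\rho_j\le C\int\big(|u^j|^2+|\cL u|^2\big)\rho_j+C\int_{I\times\omega_1}\big(|u|^2+|u_x|^2\big)\rho_j .
\]
Fix $s$ large enough to absorb $|u^j|^2$. The weights are at most $1$, are bounded below for $t\in I'$, and are at most $C\beta^6$ on $I\times\omega_1$. Step 1 concludes the proof.
\end{proof}

\subsection{Cutting off trajectories}
\begin{lemma}\label{solve}
Let $I'\Subset I=(a,b)$. For $F\in L^2(I'\times\Omega)^2$, extended by zero, there are $u\in W(I)^2$ and $h\in L^2(I\times\omega)$, depending linearly and continuously on $F$, such that
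\[
\cL u=F+(h\chi_\omega,0),\qquad u(a)=u(b)=0 .
\]
\end{lemma}

\begin{proof}
Write $[F,u']=\int(F_1q'+F_2y')$. By Proposition \ref{int}, this is a bounded linear function of $(\cL u',q'|_{I\times\omega})$, for $u'\in W(I)^2$ with $\cL u'\in L^2$. The Riesz theorem, in the closure of the set of these pairs, gives $u=(y,q)$ and $h$ in $L^2$, linear and continuous in $F$, with
\[
[F,u']=[\cL u',u]-\int_{I\times\omega}hq' .
\]
Let $\tilde y$ solve $L\tilde y=F_1-\mu^{-1}q\chi_\O+h\chi_\omega$ with $\tilde y(a)=0$. Taking $y'=0$ gives $\int(y-\tilde y)L^*q'=\langle\tilde y(b),q'(b)\rangle$. Since $L^*q'$ and $q'(b)$ are arbitrary, $y=\tilde y$ and $y(b)=0$. Taking $q'=0$ treats $q$ in the same way.
\end{proof}

\begin{lemma}\label{cut}
Let $u$ be a trajectory on $(a,b)$ with control $h$. There is a trajectory $\tilde u$ with control $\tilde h$, linear in $u$, such that
\[
\tilde u(a)=u(a),\qquad\tilde u(b)=0,\qquad\|\tilde u\|+\|\tilde h\|\le C(\|u\|+\|h\|).
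\]
The constant depends on the interval only through $b-a$. The same holds with $a$ and $b$ exchanged.
\end{lemma}

\begin{proof}
Let $\beta(t)$ be smooth, equal to $1$ on the first third of $(a,b)$ and to $0$ on the last third. Then $\cL(\beta u)=(\beta h\chi_\omega,0)+\beta'(y,-q)$. Remove the last term with Lemma \ref{solve}. For the last statement, use $1-\beta$.
\end{proof}

\begin{lemma}\label{tools}
Let $T>0$.
\begin{enumerate}[(i)]
\item There is a bounded linear map $H_0$ with $H_0g\in\cN(g)$ for all $g\in X$ and $\Gamma^*\Lambda H_0=0$.
\item There is $h_*$ satisfying (b) of Lemma \ref{rule}.
\item If $z_d$ is admissible, there is $h_0$ satisfying (a) of Lemma \ref{rule}. If $z_d=0$, one can take $h_0=0$.
\item Every $z_d$ that vanishes for $t$ near $T$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma \ref{cut} to $u_{0,g}$ on $(\max(0,T-1),T)$, and let $H_0g$ be the resulting control, extended by zero. The new trajectory vanishes at $T$ and is unchanged at $0$. So $\Gamma^*\Lambda H_0g=0$ by \eqref{q0}.

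(ii) Take $u=u_{0,g}$ with $g|_{\O_d}\ne0$, and $0<a<b<T$ with $B_{(a,b)}(u,u)>0$. Cut $u$ off on $(0,a)$ and on $(b,T)$, so that it vanishes at $0$ and at $T$. Its control, once normalized, is $h_*$.

(iii) Let $h$ be as in the definition of admissibility. Cut $u_{h,0}$ off so that it vanishes at $0$ and is unchanged at $T$. The new control $h_0$ has $Eh_0=Eh$ and $\Gamma^*\Lambda h_0=0$.

(iv) The solution of \eqref{os} with $h=0$ and $g=0$ is a free trajectory near $T$. Cut it off there.
\end{proof}

\subsection{An observability inequality}
Let $\pi_N$ be the orthogonal projection of $L^2(\omega_T)$ onto $N$, and define
\begin{equation}\label{K}
K_T=-\pi_N\Lambda^*\Gamma,\qquad\text{so that}\qquad\Gamma^*\Lambda K_T=-K_T^*K_T .
\end{equation}
Thus $K_Tg$ is the direction of steepest descent of $V_0(\cdot,g)$ at $0$, among the controls that do not change the final state. The leader will use it as a reward.

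\begin{prop}\label{obs}
Let $0<t_0\le T$ and let $\Pi\ge0$ be bounded and self-adjoint. The free trajectory $u$ on $(0,T)$ with $y(0)=g$ and $q(T)=\Pi y(T)$ satisfies
\[
\|u(t)\|\le Ce^{-\varepsilon t}\|K_Tg\|\qquad(t_0\le t\le T).
\]
The constants $C,\varepsilon>0$ depend on $t_0$ and $\|\Pi\|$, but not on $T$. In particular $K_T$ is injective.
\end{prop}

\begin{proof}
Let $\tilde u$ be the free trajectory with $\tilde y(0)=g$ and $\tilde q(T)=q_T\in X$. Formula \eqref{green} for $u_{h,0}$ and $\tilde u$, taken in both orders, and \eqref{q0} give $\tilde q|_{\omega_T}=\Lambda^*\Gamma g+E^*q_T$. The range of $E^*$ is dense in $N^\perp$, so
\begin{equation}\label{inf}
\inf_{q_T}\|\tilde q\|_{L^2(\omega_T)}=\|K_Tg\| .
\end{equation}
Let $\beta(t)$ be smooth, equal to $1$ for $t\le t_0/3$ and to $0$ for $t\ge2t_0/3$. The function $w=(w_1,w_2)=e^{\varepsilon t}(u-\beta\tilde u)$ satisfies $w_1(0)=0$, $w_2(T)=\Pi w_1(T)$ and
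\[
\cL w=\varepsilon(w_1,-w_2)-e^{\varepsilon t}\beta'(\tilde y,-\tilde q).
\]
Apply Theorem \ref{wp}. For small $\varepsilon$ the first term is absorbed. Proposition \ref{int} on $(0,t_0)$ bounds the second, so $\sup_t\|w(t)\|\le C\|\tilde q\|_{L^2(\omega_T)}$. The estimate follows from \eqref{inf}. If $K_Tg=0$, then $u(t)=0$ for all $t>0$, and hence $g=0$.
\end{proof}

\section{Resolution of Problem \ref{pb2}: the leader's problem}\label{lead}
Let $P$ be the orthogonal projection of $Z$ onto $(\Lambda N)^\perp$, and put $M=P\Lambda H_0$. Operators are extended to complex functions by linearity. Since $\cN(g)=H_0g+N$, the infimum in $(C_T)$ equals $\|\lambda Mg+P\Gamma g\|^2$ when $\lambda\ne0$. Therefore $(C_T)$ is equivalent to
\begin{equation}\label{circle}
\|\lambda Mg+P\Gamma g\|\le\|\Gamma g\|\qquad\text{for all complex $g$ and }|\lambda-1|=1 .
\end{equation}
The next two subsections adapt the two halves of the Kalman--Yakubovich--Popov lemma (see \cite{Wi}). The follower's gain plays the role of the storage function, and the logarithm of the size of the datum plays the role of time.

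\subsection{Necessity of the condition}
\begin{prop}\label{nec}
If $(C_T)$ fails, there is $c>0$, independent of $R$ and $z_d$, such that under every successful rule on $G_R$ the minimum in Problem \ref{pb1} for $g=0$ is at least $cR^2$.
\end{prop}

\begin{proof}
\textbf{Step 1.} For $g\in G_R$, let $h_g$ be the leader's control in a solution of Problem \ref{pb1} that satisfies \eqref{null}. Put $m(g)=\Lambda h_g+z$ and $m_0=\|m(0)\|$. We must show that $m_0^2\ge cR^2$. Since $h_g-h_{g=0}\in\cN(g)$,
\begin{equation}\label{Pm}
Pm(g)=Mg+Pm(0).
\end{equation}
Optimality gives $V(h_g,g)\le V(h_{\hat g},g)$ for all $\hat g\in G_R$. Hence
\begin{equation}\label{Phi}
\Phi(g):=\|\Gamma g\|^2-V(h_g,g)=\max_{\hat g\in G_R}\big(-\|m(\hat g)\|^2-2\langle m(\hat g),\Gamma g\rangle\big),
\end{equation}
and the maximum is attained at $\hat g=g$. The function $\Phi$ is Lipschitz on $G_R$, because $V(h_g,g)^{1/2}$ is the distance from $-\Gamma g$ to $m(G_R)$. Moreover
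\begin{equation}\label{Phib}
-m_0^2-2m_0\|\Gamma g\|\le\Phi(g)\le\|\Gamma g\|^2 .
\end{equation}

\textbf{Step 2.} The map $\zeta=1/\lambda$ sends the circle $|\lambda-1|=1$, minus the origin, onto the line $\re\zeta=\frac12$. Since \eqref{circle} fails, there are a complex $f$ with $\|f\|=1$ and $\zeta=\frac12+i\nu$ such that
\[
\Delta:=\|Mf+\zeta P\Gamma f\|^2-\|\zeta\Gamma f\|^2>0 .
\]
By continuity we may take $\nu\ne0$. Consider the spiral $g(s)=R\re(e^{(1-\zeta)s}f)$ for $s\le0$. Then $\|g(s)\|\le Re^{s/2}$ and $g-\dot g=Re^{s/2}\re(\zeta e^{-i\nu s}f)$.

Write $m=m(g(s))$. By \eqref{Phi}, the derivative of $\Phi(g(s))$ equals $-2\langle m,\Gamma\dot g\rangle$ at every $s<0$ where it exists. Using $\|P\|\le1$ and \eqref{Pm}, we get for almost every $s$
\begin{align*}
\frac{d}{ds}\big(e^{-s}\Phi(g(s))\big)
&=e^{-s}\big(\|m+\Gamma(g-\dot g)\|^2-\|\Gamma(g-\dot g)\|^2\big)\\
&\ge e^{-s}\big(\|Pm(0)+Mg+P\Gamma(g-\dot g)\|^2-\|\Gamma(g-\dot g)\|^2\big)\\
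&\ge R^2\big\|\re\big(e^{-i\nu s}(Mf+\zeta P\Gamma f)\big)\big\|^2
-R^2\big\|\re\big(e^{-i\nu s}\zeta\Gamma f\big)\big\|^2-CRm_0e^{-s/2}.
\end{align*}
For any complex $w$, the function $\|\re(e^{-i\nu s}w)\|^2$ has period $\pi/|\nu|$ and mean $\frac12\|w\|^2$. Integrate over $(-S,0)$, where $S$ is a multiple of this period, and use \eqref{Phib} at both ends. This gives
\[
\tfrac12S\Delta R^2\le C_1\big(R^2+e^Sm_0^2\big),
\]
where $C_1$ depends only on $\|M\|$, $\|\Gamma\|$ and $\zeta$. Fixing $S\ge4C_1/\Delta$, we conclude that $m_0^2\ge e^{-S}R^2$.
\end{proof}

\subsection{Sufficiency of the condition}
We use Rosenblum's operator Fej\'er--Riesz theorem \cite{Ros}, \cite[Theorem 2.1]{DR}, in degree one. Let $Q(\theta)=Q_{-1}\theta^{-1}+Q_0+Q_1\theta$ have bounded coefficients on a complex Hilbert space, and suppose that $Q(\theta)\ge0$ for $|\theta|=1$. Then there are bounded operators $Y_0,Y_1$ on that space with $Q(\theta)=(Y_0+\theta Y_1)^*(Y_0+\theta Y_1)$ for $|\theta|=1$.

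\begin{lemma}\label{fr}
If $(C_T)$ holds, there is a bounded self-adjoint $\Pi\ge0$ on $X$ with the following property. For each $\eta\in(0,1]$ there is a bounded linear map $H_\eta$ such that, for all $g\in X$, the trajectory $u=u_{H_\eta g,g}$ satisfies
\[
u(T)=0,\qquad\|q(0)-\Pi g\|\le\eta\|g\|,\qquad B_{(0,T)}(u,u)\le\langle\Pi g,g\rangle+\eta\|g\|^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} By \eqref{circle} with $\lambda=1+\theta$, we can factor
\[
\Gamma^*\Gamma-(M+P\Gamma+\theta M)^*(M+P\Gamma+\theta M)=(Y_0+\theta Y_1)^*(Y_0+\theta Y_1).
\]
The coefficient of $\theta$ and the value at $\theta=-1$ give
\[
Y_0^*Y_1=-M^*M-\Gamma^*M,\qquad\|(Y_0-Y_1)g\|=\|(1-P)\Gamma g\| .
\]
Let $U$ be the partial isometry that sends $(Y_0-Y_1)g$ to $(1-P)\Gamma g$ and vanishes on the orthogonal complement of the range of $Y_0-Y_1$. Then $PU=0$ and $U^*\Gamma=Y_0-Y_1$. The operator $\Xi=M+UY_1$ satisfies
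\[
-\Gamma^*\Xi=M^*M+Y_1^*Y_1\ge\Xi^*\Xi .
\]
Replace $\Xi$ by the real operator $g\mapsto\re\Xi g$ on $X$. Since $\Gamma$, $P$ and $M$ are real, we obtain
\begin{equation}\label{Xi}
P\Xi=M,\qquad\Gamma^*\Xi\text{ is self-adjoint},\qquad\|\Xi g\|^2\le-\langle\Xi g,\Gamma g\rangle .
\end{equation}
Define $\Pi=\Gamma^*(\Gamma+\Xi)$. By \eqref{Xi} it is self-adjoint, and $\|(\Gamma+\Xi)g\|^2\le\langle\Pi g,g\rangle$.

\textbf{Step 2.} By \eqref{Xi}, $\|\Xi g\|\le\|\Gamma g\|$, so $\Xi$ is compact. Thus $\Xi-\Lambda H_0$ is compact, with range in $\ker P=\overline{\Lambda N}$. It is therefore the norm limit of operators $\Lambda F_j$, with $F_j:X\to N$ bounded and of finite rank. Then $\Gamma+\Lambda(H_0+F_j)\to\Gamma+\Xi$ in norm. In view of \eqref{V} and \eqref{q0}, we can take $H_\eta=H_0+F_j$ with $j$ large.
\end{proof}

The errors in Lemma \ref{fr} must be removed exactly, since $-\Gamma^*\Lambda H_\eta$ need not be self-adjoint. An arbitrarily short additional time is enough for this.

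\begin{prop}\label{suf}
If $(C_{T_1})$ holds for some $T_1<T$, there are $H$ satisfying (c) of Lemma \ref{rule} and $\vartheta\in(0,1)$ such that $\|\Lambda Hg\|^2\le\vartheta\langle Dg,g\rangle$ for all $g\in X$.
\end{prop}

\begin{proof}
Let $\tau=T-T_1$ and $K=K_\tau$. Let $\Pi$ and $H_\eta$ be given by Lemma \ref{fr} for the horizon $T_1$. All functions constructed below depend linearly on $g$. The constants $C$ do not depend on $g$ or on $\eta,\delta\in(0,1]$.

\textbf{Step 1.} \emph{An approximate trajectory.} On $(0,\tau)$, let $\bar u$ be the free trajectory with $\bar y(0)=g$ and $\bar q(\tau)=\Pi\bar y(\tau)$. Write $\bar q(0)=\Sigma g$. For two data $g,g'$, formula \eqref{green} gives
\[
\langle g,\Sigma g'\rangle=B_{(0,\tau)}(\bar u,\bar u')+\langle\bar y(\tau),\Pi\bar y'(\tau)\rangle ,
\]
so $\Sigma$ is self-adjoint. By Proposition \ref{obs}, $\|\bar u(t)\|\le C\|Kg\|$ on $[\tau/4,\tau]$.

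On $(\tau,T)$, let $\bar u$ be the time translate of the trajectory of Lemma \ref{fr} with initial state $\bar y(\tau)$. Then $\bar u(T)=0$, and $\bar y$ is continuous at $\tau$. The jump $r=\bar q(\tau+)-\bar q(\tau-)$ satisfies $\|r\|\le C\eta\|Kg\|$. Moreover
\begin{equation}\label{Bbar}
B_{(0,T)}(\bar u,\bar u)\le\langle\Sigma g,g\rangle+C\eta\|Kg\|^2,\qquad
B_{(\tau/4,T)}(\bar u,\bar u)\le C\|Kg\|^2 .
\end{equation}

\textbf{Step 2.} \emph{Removing the jump.} Let $L^*p=0$ on $(0,\tau)$ with $p(\tau)=r$. Let $\beta(t)$ be smooth, with $\beta=0$ for $t\le\tau/2$ and $\beta(\tau)=1$. Add $(0,\beta p)$ to $\bar u$ on $(0,\tau)$. This removes the jump, and creates the source $(\mu^{-1}\beta p\chi_\O,-\beta'p)$ on $(\tau/2,\tau)$. Cancel this source by Lemma \ref{solve} with $I=(\tau/4,T)$. We obtain a trajectory $\bar u+u^c$ on $(0,T)$, where
\begin{equation}\label{uc}
u^c=0\text{ on }[0,\tau/4],\qquad u^c(T)=0,\qquad\|u^c\|\le C\eta\|Kg\| .
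\end{equation}

\textbf{Step 3.} \emph{Adding a reward.} Let $w=(w_1,w_2)$ be the trajectory $u_{Kg,0}$ for the horizon $\tau$. It vanishes at $\tau$, and we extend it by zero. We have $\|w\|\le C\|Kg\|$, and $w_2(0)=-K^*Kg$ by \eqref{q0} and \eqref{K}. Since $\bar u$ is free on $(0,\tau)$, formula \eqref{green} gives $B_{(0,T)}(\bar u,w)=-\|Kg\|^2$.

Let $Hg$ be the control of the trajectory $u=\bar u+u^c+\delta w$. Then $y(0)=g$, $u(T)=0$ and $q(0)=(\Sigma-\delta K^*K)g$. So $Hg\in\cN(g)$, and by \eqref{q0}
\[
D=-\Gamma^*\Lambda H=\Gamma^*\Gamma-\Sigma+\delta K^*K
\]
is self-adjoint. From \eqref{Bbar} and \eqref{uc},
\[
B_{(0,T)}(u,u)\le\langle\Sigma g,g\rangle+(-2\delta+C\delta^2+C\eta)\|Kg\|^2 .
\]
Fix $\delta$ and then $\eta$ so that $C\delta^2+C\eta\le\delta/2$. On the other hand,
\[
B_{(0,T)}(u,u)=\|\Gamma g+\Lambda Hg\|^2=\langle\Sigma g,g\rangle-\delta\|Kg\|^2-\langle Dg,g\rangle+\|\Lambda Hg\|^2 .
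\]
Consequently
\[
\|\Lambda Hg\|^2+\tfrac\delta2\|Kg\|^2\le\langle Dg,g\rangle .
\]
As $K$ is injective, $\langle Dg,g\rangle>0$ for $g\neq0$. Finally, with $\eta$ now fixed, each of the three controls that make up $Hg$ is bounded by a multiple of $\|Kg\|$. This gives $\vartheta<1$.
\end{proof}

\subsection{Proof of Theorems \ref{th1} and \ref{th3}}
For admissible $z_d$, take $h_0$ and $h_*$ from Lemma \ref{tools}.

Let $T>T^*$. Then Proposition \ref{suf} applies, and
\[
\|z+\Lambda h_0+\Lambda Hg\|^2\le\frac{\|z+\Lambda h_0\|^2}{1-\vartheta}+\frac{\|\Lambda Hg\|^2}{\vartheta}
\le c_0+\langle Dg,g\rangle,\qquad c_0=\frac{\|z+\Lambda h_0\|^2}{1-\vartheta}.
\]
Note that $c_0=0$ if $z_d=0$. Lemma \ref{rule} with $G=X$ proves Theorem \ref{th1}(i).

Let $T<T^*$, so that $(C_T)$ fails. Suppose that a rule is successful on $X$, and define $h_g$ for all $g\in X$ as in Proposition \ref{nec}. The map $g\mapsto h_g$ restricts to a successful rule on every $G_R$, with the same minimum for $g=0$. This contradicts Proposition \ref{nec} for large $R$, and proves Theorem \ref{th1}(ii).

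Since $J(0;0,0)=\|z_d\|^2$, Proposition \ref{nec} also gives the lower bound in Theorem \ref{th3}. For the upper bound take $H=H_0+K_T$. Then $D=K_T^*K_T$, so (c) of Lemma \ref{rule} holds by Proposition \ref{obs}. Condition (d) holds on $G_R$ with $c_0=\sup_{G_R}\|n(g)\|^2\le C(1+R^2)$. \qed

\subsection{Proof of Theorem \ref{th2}}
\textbf{Step 1.} \emph{Proof of (i).} Let $T\ge2$. Proposition \ref{obs}, with $t_0=1$ and $\Pi=0$, and the construction of $H_0$ give $\|H_0g\|\le C\delta\|K_Tg\|$, where $\delta=e^{-\varepsilon T}$. This extends to complex $g$. For $\lambda\ne0$ with $|\lambda-1|=1$, take $h=H_0g+\lambda^{-1}\delta K_Tg\in\cN(g)$. By $\Gamma^*\Lambda H_0=0$ and \eqref{K},
\[
V_0(\lambda h,g)-V_0(0,g)=\|\Lambda(\lambda H_0g+\delta K_Tg)\|^2-2\delta\|K_Tg\|^2\le(C\delta^2-2\delta)\|K_Tg\|^2 .
\]
The constants do not depend on $T$, so $(C_T)$ holds for large $T$.

\textbf{Step 2.} \emph{Proof of (ii).} Let $T>0$. We show that $\Lambda h\in\overline{\Lambda N}$ for every $h$. Then $M=0$, and \eqref{circle} holds.

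Let $(y,q)=u_{h,0}$. Let $0\le\beta(t)\le1$ be smooth, equal to $1$ for $t\le T-3\delta$ and to $0$ for $t\ge T-2\delta$. Let $L^*q_\delta=\beta y\chi_{\O_d}$ with $q_\delta(T)=0$. Then $q_\delta=0$ for $t\ge T-2\delta$, and
\[
Y_\delta=\big(\beta y|_{\O_d^T},\ \mu^{-1/2}q_\delta|_{\O_T}\big)\longrightarrow\Lambda h\qquad\text{as }\delta\to0 .
\]
It remains to show that $Y_\delta\in\overline{\Lambda N}$ for fixed $\delta$.

The scalar equation $Ly=h\chi_\omega$ is null controllable in any time \cite{ACF}. So there are $\hat y\in W(0,T)$ and $\hat h\in L^2(\omega_T)$ with $L\hat y+\mu^{-1}q_\delta\chi_\O=\hat h\chi_\omega$, $\hat y(0)=0$, and $\hat y=0$ for $t\ge T-\delta$. Take $\xi_j\in C_c^\infty(\omega)$ with $0\le\xi_j\le1$ and $\xi_j\to1$ pointwise on $\omega$. Put $y_j=\hat y+\xi_j(\beta y-\hat y)$. Then
\[
\cL(y_j,q_\delta)=(h_j\chi_\omega,f_j),\qquad h_j\in L^2(\omega_T),\qquad f_j=(1-\xi_j)(\beta y-\hat y)\chi_{\O_d}.
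\]
Since $\O_d\setminus\omega$ has measure zero, $f_j\to0$ in $L^2$. Let $w_j$ be given by Theorem \ref{wp} with $F=(0,-f_j)$, $\Pi=0$ and zero data. It is a free trajectory on $(T-\delta,T)$, and we cut it off there by Lemma \ref{cut}. The result $\tilde w_j$ tends to $0$ in $L^2$. Now $(y_j,q_\delta)+\tilde w_j$ is a trajectory whose control $\tilde h_j$ lies in $N$, and $\Lambda\tilde h_j\to Y_\delta$.

\textbf{Step 3.} \emph{Proof of (iii).} Assume $(C_T)$. The case $\lambda=2$ and the convexity of $V_0$ give
\[
\inf_{h\in\cN(g)}V_0(h,g)\le V_0(0,g)\le T\|g\|^2 .
\]
Let $\phi\in W(0,T)$ vanish on $\omega_T$, and let $L^*\phi\in L^2(Q)$ vanish outside $\O_d^T$. For $h\in\cN(g)$ and $(y,q)=u_{h,g}$, integration by parts gives
$\langle g,\phi(0)\rangle=\int_{\O_d^T}yL^*\phi+\mu^{-1}\int_{\O_T}q\phi$. Therefore
\begin{equation}\label{test}
|\langle g,\phi(0)\rangle|^2\le T\|g\|^2\big(\|L^*\phi\|^2+\mu^{-1}\|\phi\|^2_{L^2(\O_T)}\big).
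\end{equation}
Taking $\phi$ independent of time and $g=\phi$ proves (iii).

\textbf{Step 4.} \emph{Proof of (iv).} Assume $(C_T)$ with $T\le1$, and let $d<b_2-b_1$. Fix $g\in C_c^\infty(b_2,1)$ with $\|g\|=1$, and put $p(t)=e^{-(T-t)A}g$. We use the classical weighted estimate of Gaffney and Davies. Let $\psi$ be smooth, equal to $1$ on $[0,b_2]$ and to $0$ on the support of $g$. For $\alpha>0$ and $C_1=4\sup k(\psi')^2$,
\[
-\frac d{dt}\|e^{\alpha\psi}p\|^2+\|\sqrt k\,e^{\alpha\psi}p_x\|^2\le C_1\alpha^2\|e^{\alpha\psi}p\|^2 .
\]
Gronwall's lemma with $\alpha=1/(C_1T)$ gives $\int_0^T\!\int_0^{b_2}(p^2+kp_x^2)\le2e^{-1/(C_1T)}$.

Take $\phi=\chi p$ in \eqref{test}, where $\chi=0$ on $[0,b_1]$, $\chi=1$ on $[b_1+d,1]$ and $|\chi^{(j)}|\le Cd^{-j}$ for $j\le2$. Since $\langle g,\phi(0)\rangle\ge\langle g,e^{-A}g\rangle>0$, we find $1\le Cd^{-4}e^{-1/(C_1T)}$. Hence $T\ge c/|\log d|$ for small $d$. If $T>1$, the same bound is trivial for small $d$. \qed

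\section{Concluding remarks}\label{conc}
Under Assumption \ref{as} and for an admissible target, a leader who never sees the state can bring it to rest for every initial datum if $T>T^*$, and cannot if $T<T^*$. The proofs also show that $(C_T)$ holds for all $T>T^*$, by Theorem \ref{th1}(i) and Proposition \ref{nec}.

Three questions remain open. We do not know whether a successful rule on $L^2(\Omega)$ exists at $T=T^*$ when $T^*>0$. We do not know whether the logarithmic bound in Theorem \ref{th2}(iv) is sharp. Finally, we do not know whether the single value $\lambda=2$ in $(C_T)$ already determines $T^*$.

\section{Appendix}
\subsection*{Proof of Theorem \ref{wp}}
\textbf{Step 1.} By \eqref{poin} and $a_0\ge0$, the solution of $Ly=f$, $y(a)=g$ satisfies
$\|y\|_{W(I)}+\sup_I\|y(t)\|\le C(\|g\|+\|f\|)$, with $C$ independent of $I$. The same holds for $L^*$.

\textbf{Step 2.} For $v\in L^2(I\times\O)$, let $Ly=v\chi_\O+F_1$ with $y(a)=g$, and set
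\[
j(v)=\int_{I\times\O_d}y^2+\mu\|v\|^2+2\int_{I\times\Omega}F_2y+\langle\Pi y(b)+2q_b,y(b)\rangle .
\]
This functional is continuous and uniformly convex. Its gradient is $2(\mu v+q|_{I\times\O})$, where $L^*q=y\chi_{\O_d}+F_2$ and $q(b)=\Pi y(b)+q_b$. Solutions of the system thus correspond to critical points of $j$, and there is exactly one. For the data of \eqref{os}, $j$ differs from $J$ by a constant.

\textbf{Step 3.} Let $m=\|g\|+\|q_b\|+\|F\|$. By Step 1, $j(0)\le Cm^2$ and $j(v)\ge\mu\|v\|^2-Cm(m+\|v\|)$. So the minimizer satisfies $\|v\|\le Cm$. Step 1 then bounds $y$ and $q$. \qed

\begin{thebibliography}{99}
\bibitem{ACF} F. Alabau-Boussouira, P. Cannarsa, G. Fragnelli, Carleman estimates for degenerate parabolic operators with applications to null controllability, \emph{J. Evol. Equ.} 6 (2006), 161--204.
\bibitem{AB} M. Amador, K. Bagwell, The theory of optimal delegation with an application to tariff caps, \emph{Econometrica} 81 (2013), 1541--1599.
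\bibitem{ABGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos, L. de Teresa, New phenomena for the null controllability of parabolic systems: minimal time and geometrical dependence, \emph{J. Math. Anal. Appl.} 444 (2016), 1071--1113.
\bibitem{AAF} F. D. Araruna, B. S. V. Ara\'ujo, E. Fern\'andez-Cara, Stackelberg--Nash null controllability for some linear and semilinear degenerate parabolic equations, \emph{Math. Control Signals Systems} 30 (2018).
\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara, M. C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 835--856.
\bibitem{DKDZ} L. Djomegne, C. Kenne, R. Dorville, P. Zongo, Hierarchical null controllability of a semilinear degenerate parabolic equation with a gradient term, arXiv:2209.12450.
\bibitem{DKF} L. Djomegne, C. Kenne, R. Foko Tiomela, Stackelberg strategy on a degenerate parabolic equation with missing data, arXiv:2209.04441.
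\bibitem{Do} S. Dolecki, Observability for the one-dimensional heat equation, \emph{Studia Math.} 48 (1973), 291--305.
\bibitem{DR} M. A. Dritschel, J. Rovnyak, The operator Fej\'er--Riesz theorem, arXiv:0903.3639.
\bibitem{FMN} R. G. Foko Tiomela, G. Mophou, G. N'Gu\'er\'ekata, Hierarchic control of a linear heat equation with missing data, \emph{Math. Methods Appl. Sci.} 43 (2020), 6476--6497.
\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{GLY} A. S. Gamboa, J. L\'imaco, L. P. Yapu, Nash--Stackelberg controllability for coupled systems of degenerate equations in non-cylindrical domains, arXiv:2602.07582.
\bibitem{HLO} Y.-C. Ho, P. B. Luh, G. J. Olsder, A control-theoretic view on incentives, \emph{Automatica} 18 (1982), 167--179.
\bibitem{Ho} B. Holmstr\"om, On the theory of delegation, in \emph{Bayesian Models in Economic Theory}, North-Holland, 1984.
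\bibitem{Kl} A. Kleiner, Optimal delegation in a multidimensional world, arXiv:2208.11835.
\bibitem{KM} F. Koessler, D. Martimort, Optimal delegation with multi-dimensional decisions, \emph{J. Econom. Theory} 147 (2012), 1850--1881.
\bibitem{Li92} J.-L. Lions, Contr\^ole \`a moindres regrets des syst\`emes distribu\'es, \emph{C. R. Acad. Sci. Paris S\'er. I} 315 (1992), 1253--1257.
\bibitem{Li94} J.-L. Lions, Hierarchic control, \emph{Proc. Indian Acad. Sci. Math. Sci.} 104 (1994), 295--304.
\bibitem{LTZ} J. Loh\'eac, E. Tr\'elat, E. Zuazua, Minimal controllability time for the heat equation under unilateral state or control constraints, \emph{Math. Models Methods Appl. Sci.} 27 (2017), 1587--1644.
\bibitem{MBD} J. G. Matt, S. Bolognani, F. D\"orfler, Optimal functional incentives for control: the linear-quadratic case with bilinear incentives, arXiv:2604.27770.
\bibitem{MKD} G. Mophou, M. K\'er\'e, L. L. Djomegne Njoukou\'e, Robust hierarchic control for a population dynamics model with missing birth rate, \emph{Math. Control Signals Systems} 32 (2020).
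\bibitem{Ro} J.-C. Rochet, A necessary and sufficient condition for rationalizability in a quasi-linear context, \emph{J. Math. Econom.} 16 (1987), 191--200.
\bibitem{Ros} M. Rosenblum, Vectorial Toeplitz operators and the Fej\'er--Riesz theorem, \emph{J. Math. Anal. Appl.} 23 (1968), 139--147.
\bibitem{dT} L. de Teresa, Insensitizing controls for a semilinear heat equation, \emph{Comm. Partial Differential Equations} 25 (2000), 39--72.
\bibitem{Wi} J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, \emph{IEEE Trans. Automat. Control} 16 (1971), 621--634.
\end{thebibliography}
\end{document}
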